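\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\su}{\mathrm{succ}}

\begin{document}

\title{How deep is the Dutch-book trap?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Catonini and Lanzani show that an agent whose beliefs cannot be derived from the correct likelihood accepts a Dutch book in objective expected terms. We ask what share of his wealth such a book can take if he must be able to pay his bets at every date. States and signals are finite, and all probabilities are positive. An agent who overinfers, raising likelihoods to a power $\theta>1$, cannot be pushed in all states at once below an expected share of $2/(1+\theta)$ with two states, or $n^{1-\theta}$ with $n\geq 3$ states. These bounds hold for every signal process and horizon, and both are sharp. In contrast, with informative i.i.d.\ signals and a long horizon, two bets take almost everything from an agent who underinfers by any amount. We characterize the i.i.d.\ and Markov misspecifications that lead to ruin, and we find its exact exponential rate. For the correlation-neglecting startup of Catonini and Lanzani, the retained share decays at the asymptotic rate $(2+\sqrt3)/4$ per period, but it is at least $(2/3)^m$ against $m$ bets.
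\end{abstract}

\newpage

\section{Introduction}

Updating with the wrong likelihood exposes an agent (\emph{he}) to exploitation. Catonini and Lanzani (2022, henceforth CL) prove that, unless his beliefs come from some prior and the true likelihood, a bookmaker (\emph{she}) can find bets on the state that he accepts and whose objective expected payoff is nonpositive in every state and negative in some. One would like to strengthen this conclusion from a loss to a large loss. A misspecified learner typically moves further and further from the correct odds as signals accumulate, so it is natural to expect that a patient bookmaker can take all he has.

We determine when this strengthening holds and how far it fails when it does not. As CL note, the question is only meaningful under limited liability, since otherwise any Dutch book can be scaled up. We give the agent one unit of wealth and require that, at every date and in every state, he can pay the bets he has made. The bookmaker knows his beliefs and the true process, sees every signal, and has unlimited funds. The \emph{retained share} is the lowest level to which she can hold his expected wealth in all states at once. The agent \emph{can be ruined} if this share vanishes as the horizon grows. Throughout, states and signals are finite and all probabilities are positive.

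First, we prove a lower bound. Suppose that the agent raises likelihoods to a power $\theta>1$ or, more generally, satisfies a moment inequality that we call $\theta$-overconfidence. With $n$ states, his retained share is at least
\[
\frac{2}{1+\theta}\quad\text{if }n=2,\qquad\qquad n^{1-\theta}\quad\text{if }n\geq3 .
\]
The bound does not depend on the prior, the signal process, the horizon, or the number of bets. An agent who counts every signal twice thus retains two thirds of his wealth with two states, and one third with three. Both constants are optimal, even among Bayesian agents. The worst case with two states is a long stream of weak signals. With three or more, it is a two-period Monty Hall problem with a slightly unreliable host.

Second, we show that overconfidence is the only protection when the true and perceived signals are i.i.d. The agent escapes ruin if and only if, for every pair of states whose likelihood ratio he distorts, his log-odds drift toward the true one strictly faster than those of a correct Bayesian, whichever of the two is true. If this condition fails, two bets along each path ruin him. So the slightest underinference leads to ruin, while no degree of overinference does.

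The asymmetry has a simple source. To lose money, the agent must give up a claim on a state that he undervalues, and the claim matters only if that state is true. An agent who underinfers undervalues the true state more and more, so the bookmaker only has to wait. An agent who overinfers undervalues the true state only while the evidence runs against it, and such episodes die out.

Third, we solve the problem for Markov signals. Here the long-run drift is no longer decisive, because the bookmaker can also trade on short-run patterns in the agent's errors. We give a necessary and sufficient condition for ruin, and its exact exponential rate, in terms of the spectral radii of explicit matrices. In the venture capital application of CL, the startup can be ruined even though it is overconfident in the long run. However, reducing its share to $\varepsilon$ takes of the order of $\log(1/\varepsilon)$ bets.

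\paragraph{Related literature}

Our starting point is the Dutch-book theorem for complete consistency of CL. Its static antecedent is due to Freedman and Purves (1969). CL also measure incoherence by the product of discounted odds ratios around a cycle, and use it to bound the errors that the bookmaker can afford. We find that losses under limited liability are governed by the \emph{expected} product around a random cycle that she steers. Section \ref{Sec:App} shows that the most incoherent cycle through distinct states can be a poor guide to these losses.

Normalized Dutch-book profits have long been used to measure incoherence (Schervish et al., 2002). Recently, Reason et al. (2026) computed the largest fraction of wealth that a diachronic Dutch book extracts, under bounded liability, from a predictor whose current and expected future valuations differ. That loss comes from internal inconsistency. Our results also apply to internally consistent Bayesians, and they concern what can be extracted over arbitrarily many rounds.

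The closest comparison of biases is by von Beringe and Whitmeyer (2024). Their principal does not observe the signal, and she can exploit overreaction without bound but cannot exploit underreaction. Our ranking is the opposite. The two are compatible, since our bookmaker observes the signals, trades repeatedly, and faces a liability limit. Frick et al. (2024) rank learning biases by welfare in fixed decision problems. Sandroni (2000) and Blume and Easley (2006) study the survival of wrong beliefs in competitive markets, where no single counterparty designs the trades.

We borrow several ideas. The power rule is due to Grether (1980). Our overconfidence condition resembles the one by which Frick et al. (2023) turn powers of belief ratios into supermartingales; we apply it to the ratio of subjective to correct odds. The two-state bound uses the method of biconvex functions (Burkholder, 1984; Aumann and Hart, 1986), and its extremal book is a stop-loss rule of the kind studied by Carr and Jarrow (1990). The power sum in Theorem \ref{Th:floor} also appears as a measure of diversity in stochastic portfolio theory (Fernholz, 2002). The Markov analysis combines the eigenvalue equation of risk-sensitive control (Howard and Matheson, 1972) with the exponential potential of prediction with expert advice (Cesa-Bianchi and Lugosi, 2006).

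\section{Framework}

We use the full-support case of the model of CL. The set of \emph{states} $\St$ has $n\geq2$ elements. The \emph{contingencies} form a finite tree $\Hi$ with root $h^0$. Every path $(h^0,\dots,h^N)$ has the same length $N$, the \emph{horizon}, and $\su(h)$ is the set of immediate successors of $h$. Under state $s$, contingency $h$ is reached with objective probability $p(h|s)>0$. For $h'\in\su(h)$, let $p(h'|h,s)=p(h'|s)/p(h|s)$.

At each $h$ the agent holds a full-support belief $\mu(\cdot|h)\in\Delta(\St)$, and $\mu_0=\mu(\cdot|h^0)$ is his prior. He is \emph{Bayesian} if his beliefs follow from $\mu_0$ by Bayes rule under some strictly positive likelihood on the tree, not necessarily $p$. The \emph{discounted odds ratio} of CL is
\[
o(s,t|h)=\frac{\mu(s|h)}{p(h|s)}\,\frac{p(h|t)}{\mu(t|h)} .
\]
It is constant in $h$ for an agent who updates correctly. A leading alternative is the \emph{power rule}
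\begin{equation}
\mu(s|h)\propto\mu_0(s)\,p(h|s)^{\theta}, \label{Eq:power}
\end{equation}
which describes underinference for $0<\theta<1$ and overinference for $\theta>1$.

\begin{example}\label{Ex:coin}
A firm is good or bad, $\St=\{G,B\}$, and the agent has a uniform prior. Signals in $\{+,-\}$ are i.i.d.\ given the state and match it with probability $\lambda/(1+\lambda)$, where $\lambda>1$. The agent is Bayesian but takes this probability to be $\lambda^\theta/(1+\lambda^\theta)$, so he follows (\ref{Eq:power}). If $Y$ is the number of $+$ signals minus the number of $-$ signals at $h$, then $o(G,B|h)=\lambda^{(\theta-1)Y}$. For every $\theta\neq1$, the theorems of CL say that he can be Dutch-booked, though not deterministically. On both sides of $\theta=1$, the discrepancy among his odds ratios grows exponentially with the horizon.\hfill$\triangle$
\end{example}

\section{Dutch books under limited liability}

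A \emph{system of gambles} $g$ specifies a gamble $g(\cdot|h)\in\mathbb{R}^{\St}$ for each contingency. As in CL, the agent \emph{accepts} $g$ if each $g(\cdot|h)$ is null or has positive expectation under $\mu(\cdot|h)$. His position after the gamble at $h$ is
\[
W(s|h)=1+\sum_{h'\preceq h}g(s|h'),
\]
where the sum runs over the path from the root to $h$. His objective expected wealth in state $s$ is
\[
w_s(g)=\sum_{h\text{ terminal}}p(h|s)W(s|h)=1+\sum_{h\in\Hi}p(h|s)g(s|h).
\]
Thus $g$ is a Dutch book in the sense of CL when $w_s(g)\leq1$ for all $s$, with some strict inequality.

\begin{definition}
A system $g$ is \textbf{feasible} if the agent accepts it and $W(s|h)\geq0$ for all $s$ and $h$. The \textbf{retained share} and the \textbf{average retained share} are
\[
\rho=\inf_{g\text{ feasible}}\ \max_{s}w_s(g),\qquad
V=\inf_{g\text{ feasible}}\ \sum_{s}\mu_0(s)w_s(g).
\]
\end{definition}

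Feasibility says that the agent could pay if the state were verified at any date. The quantity $1-\rho$ is the supremum of the expected profits that the bookmaker can guarantee across states. Clearly
\begin{equation}
V\leq\rho\leq V/\min_s\mu_0(s). \label{Eq:Vrho}
\end{equation}
Under full support, an accepted Dutch book can be made strict in every state by slightly lowering one non-null gamble, and then made feasible by scaling it down. So Theorem 2 of CL says that $\rho<1$ exactly when the beliefs cannot be derived from a prior with the likelihood $p$.

In constructions we may use \emph{fair} gambles, those with zero subjective expectation. Adding a small constant to each non-null gamble restores acceptance and changes $w$ by arbitrarily little.

A \emph{switching rule} is a map $\sigma:\Hi\to\St$. It defines a system $g^\sigma$ in which, at each $h$, the agent exchanges his whole position, at his own odds, for a claim that pays only in state $\sigma(h)$. The gamble is null unless $h$ is the root or $\sigma$ changes at $h$. Along a path, write $\sigma_k=\sigma(h^k)$. Let $\Pb^\sigma$ be the law of the path when the successor of each $h$ is drawn from $p(\cdot|h,\sigma(h))$, as if the state currently held were true. Define
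\[
R_k(t)=\sum_{j=1}^{k}\log\frac{o(t,\sigma_{j-1}|h^{j})}{o(t,\sigma_{j-1}|h^{j-1})},\qquad t\in\St .
\]
This is the agent's cumulative updating error in favor of $t$ against the states he has held. Note that $R_k(t)$ does not move while he holds $t$.

\begin{lemma}\label{Lem:switch}
For every switching rule $\sigma$ and state $t$,
\begin{equation}
\mu_0(t)\,w_t(g^\sigma)=\E^\sigma\big[\mathbf{1}\{\sigma_N=t\}\,e^{-R_N(t)}\big]. \label{Eq:identity}
\end{equation}
Moreover, for all strictly positive weights $(b_t)_{t\in\St}$,
\begin{equation}
\inf_{g\text{ feasible}}\sum_t b_t\,\mu_0(t)\,w_t(g)=\min_\sigma\ \E^\sigma\Big[\min_t b_te^{-R_N(t)}\Big]. \label{Eq:value}
\end{equation}
\end{lemma}

Rearranging factors gives $e^{-R_N(\sigma_N)}=o(\sigma_0,\sigma_1|h^1)\cdots o(\sigma_{N-1},\sigma_N|h^N)\,o(\sigma_N,\sigma_0|h^0)$. In the language of CL, $V$ is therefore the least expected value of a generalized odds ratio between a state and itself, formed along the path by a switching rule.

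\bigskip

\textbf{Proof.} Let $v(h)=\sum_s\mu(s|h)W(s|h)$ be the agent's valuation of his position. Under $g^\sigma$,
\[
v(h^N)=\prod_{j=1}^N\frac{\mu(\sigma_{j-1}|h^j)}{\mu(\sigma_{j-1}|h^{j-1})},\qquad
W(t|h^N)=\mathbf{1}\{\sigma_N=t\}\frac{v(h^N)}{\mu(t|h^N)} .
\]
In $e^{-R_N(t)}$ the factors that involve $t$ telescope, which leaves
\[
e^{-R_N(t)}=\frac{v(h^N)}{\Pb^\sigma(h^N)}\cdot\frac{\mu_0(t)\,p(h^N|t)}{\mu(t|h^N)} .
\]
Multiply by $\Pb^\sigma(h^N)\mathbf{1}\{\sigma_N=t\}$ and sum over $h^N$ to get (\ref{Eq:identity}).

Next, define $a(h)$ backwards by
\[
a(h)=\min_t\frac{b_t\mu_0(t)p(h|t)}{\mu(t|h)}\ \text{ if $h$ is terminal},\qquad
a(h)=\min_s\sum_{h'\in\su(h)}a(h')\frac{\mu(s|h')}{\mu(s|h)}\ \text{ otherwise}.
\]
Let $g$ be feasible. Acceptance gives $v(h^0)\geq1$. At a non-terminal $h$, acceptance and then $W\geq0$ give
\[
\sum_{h'\in\su(h)}a(h')v(h')\geq\sum_sW(s|h)\sum_{h'\in\su(h)}a(h')\mu(s|h')\geq a(h)v(h).
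\]
At a terminal $h$, we have $\sum_tb_t\mu_0(t)p(h|t)W(t|h)\geq a(h)v(h)$. Summing over the tree, $\sum_tb_t\mu_0(t)w_t(g)\geq a(h^0)$. All these inequalities are equalities for the switching rule that selects a minimizer at each $h$. So the infimum in (\ref{Eq:value}) equals the minimum over switching rules. Finally, apply (\ref{Eq:identity}) and optimize $\sigma_N$, which affects neither $\Pb^\sigma$ nor $R_N$.\hfill$\blacksquare$

\section{The floor theorem for overinference}

\begin{definition}
Let $\theta>1$. The agent is \textbf{$\theta$-overconfident} if, for every non-terminal $h$ and all $s,t\in\St$,
\begin{equation}
\sum_{h'\in\su(h)}p(h'|h,s)\left(\frac{o(t,s|h')}{o(t,s|h)}\right)^{\frac{1}{\theta-1}}\leq1 . \label{Eq:over}
\end{equation}
\end{definition}

By Jensen's inequality, (\ref{Eq:over}) implies that, under $s$, the agent's log-odds for $s$ against $t$ rise in expectation at least as fast as the correct ones. Again by Jensen's inequality, the condition weakens as $\theta$ grows. The power rule with exponent $\theta$ satisfies it with equality in every environment, because the summand is then $p(h'|h,t)$.

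\begin{theorem}\label{Th:floor}
Fix $\theta>1$. Let $c(2,\theta)=2/(1+\theta)$, and let $c(n,\theta)=n^{1-\theta}$ for $n\geq3$.
\begin{enumerate}
\item If the agent is $\theta$-overconfident, then $\rho\geq V\geq c(n,\theta)$, and every feasible $g$ satisfies
\begin{equation}
\sum_{s\in\St}\big(\mu_0(s)\,w_s(g)\big)^{1/\theta}\geq1. \label{Eq:frontier}
\end{equation}
\item For every $n\geq2$, there are environments with $n$ states in which an agent who follows (\ref{Eq:power}) from the uniform prior is Bayesian and has $\rho$ arbitrarily close to $c(n,\theta)$.
\item Let $n\geq3$ and fix any full-support prior. Every strictly positive vector $w$ that satisfies (\ref{Eq:frontier}) with equality is a limit of vectors $w(g)$, with $g$ feasible, in environments of horizon $2$ where the agent follows (\ref{Eq:power}) and is Bayesian.
\end{enumerate}
\end{theorem}

Part 1 does not require the agent to be Bayesian. For a correct Bayesian, (\ref{Eq:frontier}) holds with $\theta=1$, which is why he cannot be Dutch-booked. Overinference replaces that linear constraint with a curved one. By part 3, with three or more states this curve is the exact limit of what the bookmaker can achieve across environments.

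\bigskip

\textbf{Proof.} \textbf{Part 1.} Let $\kappa=\theta-1$ and fix strictly positive numbers $(y_t)_{t\in\St}$. Given a switching rule, set
\[
M_k(t)=y_t\,e^{R_k(t)/\kappa}.
\]
By (\ref{Eq:over}), each $M_k(t)$ is a positive supermartingale under $\Pb^\sigma$. Apply (\ref{Eq:value}) with $b_t=y_t^{-\kappa}$, and then Jensen's inequality. Every feasible $g$ satisfies
\begin{align}
\sum_ty_t^{-\kappa}\mu_0(t)w_t(g)&\geq\min_\sigma\E^\sigma\Big[\big(\max_tM_N(t)\big)^{-\kappa}\Big] \label{Eq:max}\\
&\geq\min_\sigma\Big(\E^\sigma\sum_tM_N(t)\Big)^{-\kappa}\geq\Big(\sum_ty_t\Big)^{-\kappa}. \notag
\end{align}
With $y_t=1$ for all $t$, this gives $V\geq n^{1-\theta}$. With $y_t=(\mu_0(t)w_t(g)+\varepsilon)^{1/\theta}$, the left-hand side is at most $\sum_ty_t$, so $\sum_ty_t\geq1$. Letting $\varepsilon\to0$ gives (\ref{Eq:frontier}).

For $n=2$ we also use the fact that only one coordinate of $M$ moves at each date. Let $A=\kappa/(\kappa+2)$ and, for $x,y>0$, let
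\[
U(x,y)=\max\{x,y\}^{-\kappa}\left(1-A\,\frac{\min\{x,y\}}{\max\{x,y\}}\right).
\]
Fix $y$. For $x\leq y$, $U$ is affine in $x$ with slope $-Ay^{-\kappa-1}$. For $x\geq y$, we have $U=x^{-\kappa}-Ayx^{-\kappa-1}$, so
\[
\frac{\partial U}{\partial x}=-x^{-\kappa-2}\big(\kappa x-A(\kappa+1)y\big)<0,\qquad
\frac{\partial^2U}{\partial x^2}=\kappa(\kappa+1)x^{-\kappa-3}(x-y)\geq0 .
\]
The two slopes agree at $x=y$, because $\kappa-A(\kappa+1)=A$. Thus $U$ is convex and decreasing in $x$, and by symmetry in $y$. It follows that $U(M_k)$ is a submartingale under every $\Pb^\sigma$. Since $U(x,y)\leq\max\{x,y\}^{-\kappa}$, inequality (\ref{Eq:max}) with unit weights yields $V\geq U(1,1)=2/(1+\theta)$.

\bigskip

\textbf{Part 2 for $n=2$.} Take Example \ref{Ex:coin}. After the first signal, the agent stakes everything on the state he favors and obtains $1+\lambda^{-\theta}$ units of the claim on it. From then on, he switches from $G$ to $B$ when $Y$ reaches $-1$, and from $B$ to $G$ when $Y$ reaches $1$. Each switch multiplies the number of units by $\lambda^{-\theta}$.

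Under $G$, almost surely $Y\to\infty$, so he eventually holds $G$ forever. From $Y=1$, the walk ever reaches $-1$ with probability $\lambda^{-2}$. The number of round trips from $Y=1$ is therefore geometric, and each multiplies his holding by $\lambda^{-2\theta}$. If the first signal is $-$, which has probability $1/(1+\lambda)$, there is one extra switch. His wealth never exceeds $2$, so bounded convergence gives
\[
\lim_{N\to\infty}w_G=(1+\lambda^{-\theta})\cdot\frac{\lambda+\lambda^{-\theta}}{1+\lambda}\cdot\frac{1-\lambda^{-2}}{1-\lambda^{-2-2\theta}} .
\]
By symmetry $w_B=w_G$. As $\lambda\downarrow1$, the expression tends to $2/(1+\theta)$.

\bigskip

\textbf{Part 3, and part 2 for $n\geq3$.} Let $\St=\{1,\dots,n\}$ and $y_s=(\mu_0(s)w_s)^{1/\theta}$, so that $\sum_sy_s=1$. Think of the state as the door that hides a prize, and fix a small $\varepsilon>0$.

At date 1, a host declares a door $d\in\{1,2\}$ empty. Call this contingency $h_d$. Its probability is $\varepsilon$ in state $d$, it is $1-\varepsilon$ in state $3-d$, and it is
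\[
\alpha_d=\frac{y_{3-d}}{y_1+y_2}
\]
in every state $s\geq3$. At date 2, the host names a door $x\neq d$ as the winner. In a state $s\neq d$, he names $s$ with probability $1-\varepsilon$ and otherwise picks uniformly among the remaining $n-2$ doors. In state $d$, he names $x$ with probability $\beta_d(x)$, where $\beta_d(3-d)=y_1+y_2$ and $\beta_d(x)=y_x$ for $x\geq3$.

Consider the rule that holds state $3$ at the root, switches to $d$ at date 1, and switches to $x$ at date 2. In state $s$, final wealth is zero unless $x=s$. In that case, by (\ref{Eq:power}), it equals
\[
\frac{1}{\mu_0(3)}\cdot\frac{\mu_0(3)\alpha_d^\theta}{\mu_0(d)\varepsilon^\theta}\cdot
\frac{\mu_0(d)\big(\varepsilon\beta_d(s)\big)^\theta}{\mu_0(s)\big((1-\varepsilon)p(h_d|s)\big)^\theta}
=\frac{1}{\mu_0(s)}\left(\frac{\alpha_d\,\beta_d(s)}{(1-\varepsilon)\,p(h_d|s)}\right)^{\theta}.
\]
The last fraction is $y_s/(1-\varepsilon)$ for $s\geq3$, and $y_s/(1-\varepsilon)^2$ for $s=3-d$. In state $s$, the event $x=s$ has probability at least $(1-\varepsilon)^2$. Hence expected wealth tends to $y_s^\theta/\mu_0(s)=w_s$ as $\varepsilon\to0$.

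It remains to make the agent Bayesian. At each of the three non-terminal contingencies, with a state-independent probability $\delta$, replace the host's message with one of $n$ new signals. In state $s$, new signal $j$ is drawn with probability $B_{sj}=(1+\mathbf{1}\{s=j\})/(n+1)$. After a new signal there is no further information and no switch. Beliefs do not depend on $\delta$, so expected wealth converges to its previous value as $\delta\to0$.

Fix $\delta>0$ and one of these three contingencies, $h$. We need strictly positive numbers $\zeta(h')$ such that
\[
\sum_{h'\in\su(h)}\zeta(h')\,p(h'|h,s)^\theta=1\qquad\forall s\in\St ,
\]
because the summands are then transition probabilities under which Bayes rule gives (\ref{Eq:power}). The matrix $(B_{sj}^\theta)$ is a positive multiple of the identity plus a positive constant matrix, so it is invertible and has equal row sums. If $\zeta=0$ on the old signals, the system thus has a unique solution on the new signals, and it is strictly positive. By continuity, it remains so when $\zeta$ is small and positive on the old signals.

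This proves part 3. Part 2 is the case of a uniform prior and $w_s=n^{1-\theta}$ for all $s$.\hfill$\blacksquare$

\begin{remark}\label{Rem:terminal}
The floor requires liability to be limited at every date, and not only at the last. In Example \ref{Ex:coin}, the two posteriors that follow any contingency are linearly independent. Hence there is a position with any two prescribed subjective values at the successors. By backward induction, fair gambles generate every terminal wealth profile with subjective mean $1$, possibly through negative interim positions. For $\theta\neq1$, place all wealth on the event that the frequency of $+$ is close to one of the two values that the agent expects. As $N$ grows, this event has subjective probability tending to $1$ and objective probability tending to $0$, so expected wealth vanishes in both states.
\end{remark}

\section{The ruin theorems}

We now fix the prior and the signal process, and let the horizon grow. A contingency is a sequence $(x_1,\dots,x_k)$ of signals from a finite set $X$. We write $\rho_N$ and $V_N$ for the shares at horizon $N$. Both are nonincreasing in $N$. The agent \textbf{can be ruined} if $\rho_N\to0$.

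Suppose first that signals are i.i.d.\ with distribution $p_s$ in state $s$. After signal $x$, the agent multiplies the weight of each state $s$ by a perceived likelihood $q_s(x)>0$ and normalizes. He is Bayesian when each $q_s$ sums to one. We do not require this, so the power rule $q_s=p_s^\theta$ is included. Let
\[
\xi_s(x)=\log\frac{q_s(x)}{p_s(x)} .
\]
An ordered pair of states $(s,t)$ is \emph{distorted} if the functions $\xi_s$ and $\xi_t$ differ, that is, if the agent gets some likelihood ratio between $s$ and $t$ wrong.

\begin{theorem}\label{Th:iid}
With i.i.d.\ true and perceived signals, the following are equivalent:
\begin{enumerate}
\item for every distorted pair $(s,t)$,
\begin{equation}
\sum_xp_s(x)\log\frac{q_s(x)}{q_t(x)}>\sum_xp_s(x)\log\frac{p_s(x)}{p_t(x)}; \label{Eq:drift}
\end{equation}
\item there is $\theta>1$ such that the agent is $\theta$-overconfident at every horizon;
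\item the agent cannot be ruined;
\item the agent cannot be ruined by feasible systems with at most two non-null gambles on each path.
\end{enumerate}
\end{theorem}

\begin{example}
Under the power rule, the left-hand side of (\ref{Eq:drift}) is $\theta$ times the right-hand side, which is positive whenever $p_s\neq p_t$. So in Example \ref{Ex:coin} the long-run retained share jumps at the correct model. It is $0$ for all $\theta<1$, it is $1$ at $\theta=1$, and it is at least $2/(1+\theta)$ for $\theta>1$.\hfill$\triangle$
\end{example}

\textbf{Proof of Theorem \ref{Th:iid}.}

$\mathbf{1\Rightarrow2)}$ The left-hand side of (\ref{Eq:over}) is $\sum_xp_s(x)e^{\alpha(\xi_t(x)-\xi_s(x))}$ with $\alpha=1/(\theta-1)$. For an undistorted pair it equals $1$. For a distorted pair, it equals $1$ at $\alpha=0$ and has a negative derivative there, by (\ref{Eq:drift}). There are finitely many pairs, so one small $\alpha>0$ works for all.

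$\mathbf{2\Rightarrow3)}$ This is Theorem \ref{Th:floor}.

$\mathbf{3\Rightarrow4)}$ This is immediate.

$\mathbf{4\Rightarrow1)}$ Suppose that (\ref{Eq:drift}) fails for a distorted pair $(s,t)$, and fix $L>0$. Use the rule that holds $s$ until $R_k(t)\geq L$ and holds $t$ from then on. It makes at most two bets on each path. Before the switch, $R_k(t)$ is a random walk with bounded increments $\xi_t-\xi_s$, drawn under $p_s$. The increments have nonnegative mean and are not identically zero, so the walk is almost surely unbounded above. By (\ref{Eq:identity}),
\[
\sum_{s'}\mu_0(s')w_{s'}(g^\sigma)\leq e^{-L}+\Pb^\sigma(\text{no switch by date }N).
\]
Letting $N\to\infty$ and then $L\to\infty$ drives expected wealth to zero in every state.\hfill$\blacksquare$

\subsection{Markov signals}

Now let the true signals follow transition probabilities $p_s(x|z)>0$, where $z$ is the previous signal, and let the agent use perceived likelihoods $q_s(x|z)>0$. The true and perceived likelihoods of the first signal are arbitrary and positive. Let $\xi_s(z,x)=\log\big(q_s(x|z)/p_s(x|z)\big)$, and define distorted pairs as before. For $\gamma\in\Delta(\St)$, put
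\[
\xi_\gamma=\sum_t\gamma_t\xi_t,\qquad D(\gamma)=\sum_{(s,t)\text{ distorted}}\gamma_s\gamma_t .
\]
A \emph{policy} $\phi:X\to\St$ names the state to hold after each signal. Define the positive $X\times X$ matrix
\[
K_{\gamma,\phi}(z,x)=q_{\phi(z)}(x|z)\,e^{-\xi_\gamma(z,x)} .
\]
Let $f_\phi(\gamma)$ be the logarithm of its spectral radius, and let $f(\gamma)=\min_\phi f_\phi(\gamma)$. Write $e_s$ for the point mass on $s$. The constant policy $s$ gives $K_{e_s,\phi}=p_s$, so $f(e_s)\leq0$.

\begin{theorem}\label{Th:markov}
With Markov true and perceived signals,
\begin{equation}
\lim_{N\to\infty}\frac1N\log\rho_N=\min_{\gamma\in\Delta(\St)}f(\gamma). \label{Eq:rate}
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item there is $c>0$ such that $f(\gamma)\geq cD(\gamma)$ for all $\gamma\in\Delta(\St)$;
\item the agent cannot be ruined.
\end{enumerate}
\end{theorem}

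The proof is in the Appendix. The upper bound replaces $\max_tR_N(t)$ in Lemma \ref{Lem:switch} with a fixed average $\sum_t\gamma_tR_N(t)$. The lower bound must cover every history-dependent book, and it lets the weights $\gamma$ follow $R_k$ slowly. The cost of moving the weights is proportional to $D(\gamma)$, which explains condition 1. The equivalence also settles the cases in which the rate (\ref{Eq:rate}) is zero.

\section{Applications}\label{Sec:App}

\paragraph{Correlation neglect}

In the venture capital application of CL, a startup is good or bad and has a uniform prior. Milestones are successes ($+$) or failures ($-$). The startup regards them as i.i.d., with $q_G(+)=q_B(-)=2/3$. These probabilities are correct for the first milestone, but later ones are persistent:
\[
p_G(+|+)=p_B(-|-)=\tfrac34,\qquad p_G(+|-)=p_B(-|+)=\tfrac12 .
\]
CL exhibit a Dutch book with at most one bet on each path. The next result shows that, under limited liability, no such book guarantees more than one third of the startup's wealth at any horizon. With repeated trading, the venture capitalist can take almost all of it.

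\begin{proposition}\label{Pro:startup}
For the startup,
\[
\lim_{N\to\infty}\rho_N^{1/N}=\frac{2+\sqrt3}{4}\approx0.933 .
\]
At every horizon, a feasible system with at most $m$ non-null gambles on each path satisfies $\frac12(w_G+w_B)\geq(2/3)^m$.
\end{proposition}

A system of horizon $N$ has at most $N+1$ bets on each path. So, when the horizon is unrestricted, the number of bets needed to reach a share $\varepsilon$ is of exact order $\log(1/\varepsilon)$.

\bigskip

\textbf{Proof.} The function $\xi_G-\xi_B$ equals $\log\frac43$ at $(+,+)$, equals $-\log\frac43$ at $(-,-)$, and is zero otherwise. Each $f_\phi$ is convex, because the spectral radius of a positive matrix with log-convex entries is log-convex (Kingman, 1961). There are four policies.

For the constant policy $G$, we have $f_\phi(e_G)=0$. The derivative toward $e_B$ is the stationary mean of $\xi_G-\xi_B$ under $p_G$ (see (\ref{Eq:deriv}) in the Appendix), which is $(\frac23\cdot\frac34-\frac13\cdot\frac12)\log\frac43>0$. Thus $f_\phi\geq0$. The constant policy $B$ is symmetric.

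For the other two policies, symmetry and convexity place the minimum at $\gamma=(\frac12,\frac12)$. There the two rows of $K_{\gamma,\phi}$ have the same sum, which is thus the spectral radius. If the startup holds $G$ after a success and $B$ after a failure, the sum is $\frac34\sqrt{4/3}+\frac14>1$. If it holds $B$ after a success and $G$ after a failure, the sum is $\frac12\sqrt{3/4}+\frac12=(2+\sqrt3)/4$. The first statement now follows from (\ref{Eq:rate}).

For the second statement, let $Z_k$ be the number of adjacent pairs $(+,+)$ minus the number of adjacent pairs $(-,-)$ up to date $k$. Then $o(G,B|h^k)=(4/3)^{Z_k}$ and $Z_0=Z_1=0$. Let $\chi(-)=1$ and $\chi(+)=\frac12$. Under $G$, the process $(2/3)^{Z_k}\chi(x_k)$, $k\geq1$, is a martingale, since
\[
\tfrac12\cdot\tfrac32+\tfrac12\cdot\tfrac12=1,\qquad \tfrac34\cdot\tfrac23\cdot\tfrac12+\tfrac14=\tfrac12 .
\]
Start from any contingency, and let $F\geq0$ be the largest future fall of $Z$ below its current value. A new low of $Z$ occurs only at a failure, so the maximal inequality gives $\Pr(F\geq j)\leq(2/3)^j$ under $G$. Hence
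\[
\E\big[(3/4)^F\big]\geq\sum_{j\geq0}\tfrac13\left(\tfrac23\right)^j\left(\tfrac34\right)^j=\tfrac23 .
\]
Let $J(s|h)=\min_to(s,t|h)$, which is at most $1$, and let $\E_s$ denote objective expectation under $s$. Since $\min\{1,ab\}\geq\min\{1,a\}\min\{1,b\}$ for $a,b>0$, all stopping times $\tau\leq\tau'\leq N$ satisfy
\begin{equation}
\E_s\big[J(s|h^{\tau'})\,\big|\,h^\tau\big]\geq\tfrac23\,J(s|h^\tau) \label{Eq:hold}
\end{equation}
for $s=G$, and by symmetry for $s=B$.

Let $\tau_j$ be the date of the $j$-th non-null gamble, or $N$ if there is none. Let $W_j$ be the position after the first $j$ non-null gambles, or after all of them if there are fewer. Set $\tau_0=0$ and $W_0=1$, and define
\[
I_j=\tfrac12\sum_s\E_s\big[J(s|h^{\tau_j})W_j(s)\big],\qquad\text{so that }I_0=1 .
\]
At each $h$, the vector $p(h|s)J(s|h)=\mu(s|h)\min_t\big(p(h|t)/\mu(t|h)\big)$ is proportional to the belief. Acceptance of the gamble at $\tau_{j+1}$ therefore gives
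\[
I_{j+1}\geq\tfrac12\sum_s\E_s\big[J(s|h^{\tau_{j+1}})W_j(s)\big]\geq\tfrac23I_j .
\]
The last step uses (\ref{Eq:hold}) and the fact that $W_j$ is nonnegative and known at $\tau_j$. Since $W_m$ is the final position and $J\leq1$, we conclude that $\frac12(w_G+w_B)\geq I_m\geq(2/3)^m$.\hfill$\blacksquare$

\paragraph{Recency bias}

In Example \ref{Ex:coin} with $\theta>1$, the discrepancy among odds ratios is unbounded, yet the agent cannot be ruined. The reverse also occurs. Keep the true process of that example, fix any $\varepsilon>0$, and let $\psi(\pm)=\pm\varepsilon$. Suppose that the agent perceives the likelihood ratios
\[
\frac{q_G(x|z)}{q_B(x|z)}=\frac{p_G(x)}{p_B(x)}\,e^{\psi(x)-\psi(z)},
\]
with $\psi(z)$ replaced by $0$ for the first signal. The ratio exceeds $1$ for $x=+$ and is below $1$ for $x=-$, so $q_G$ and $q_B$ can be taken to be probabilities and the agent is Bayesian. His errors telescope. His log-odds always lie within $\varepsilon$ of the correct ones, tilted toward the latest signal.

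Every cycle $o(G,B|h)\,o(B,G|h')$ is thus at least $e^{-2\varepsilon}$, so he is almost coherent by the measure of CL. Nevertheless, Claim \ref{Cl:cob} in the Appendix shows that $\min f<0$. By Theorem \ref{Th:markov}, he can be ruined exponentially fast.

\section{Conclusion}

The Dutch-book theorem treats all departures from correct updating alike, but limited liability separates them. Overconfidence leaves the agent a share of his wealth that no horizon erodes, and Theorem \ref{Th:floor} gives its exact worst-case value. Every other i.i.d.\ distortion of likelihood ratios allows ruin with two bets. The correlation neglect studied by CL lies in between, since ruin is possible but needs unboundedly many bets.

The floor bounds the loss that the bookmaker can guarantee across states, and not the loss in each state separately. By Remark \ref{Rem:terminal}, it relies on bets being payable at every date. Our ruinous books may owe the agent very large sums on rare paths, and we leave open how much a bookmaker with limited funds can take.

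\appendix

\section{Appendix: proof of Theorem \ref{Th:markov}}

By (\ref{Eq:Vrho}), we can work with $V_N$. The letter $C$ denotes positive constants that depend only on the true and perceived likelihoods, and $\|\cdot\|$ is the supremum norm. Under any switching rule, $\|R_1\|\leq C$ and
\begin{equation}
R_{k+1}(t)-R_k(t)=(\xi_t-\xi_{\sigma_k})(x_k,x_{k+1}),\qquad k\geq1. \label{Eq:incr}
\end{equation}
We use the following facts from Perron--Frobenius theory. The spectral radius of a positive matrix $K$ is a simple eigenvalue with a positive eigenvector. If $u$ is positive and $Ku\leq\Lambda u$, strictly in some coordinate, then the spectral radius is less than $\Lambda$. Fix a reference signal $z^*\in X$.

\subsection{Lower bounds}

\begin{claim}\label{Cl:eig}
There are positive vectors $(u_\gamma)_{\gamma\in\Delta(\St)}$ such that
\begin{equation}
\min_s\sum_xq_s(x|z)e^{-\xi_\gamma(z,x)}u_\gamma(x)=e^{f(\gamma)}u_\gamma(z)\qquad\forall z\in X, \label{Eq:eig}
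\end{equation}
with $\|\log u_\gamma\|\leq C$ and $\|\log u_{\gamma'}-\log u_\gamma\|\leq C\|\xi_{\gamma'}-\xi_\gamma\|$.
\end{claim}

\emph{Proof of the Claim.} Choose $\phi$ with $f_\phi(\gamma)=f(\gamma)$, and let $u_\gamma$ be the positive right eigenvector of $K_{\gamma,\phi}$ with $u_\gamma(z^*)=1$. The left-hand side of (\ref{Eq:eig}) is at most the right-hand side. If it were smaller at some $z$, changing $\phi(z)$ would lower the spectral radius, which is impossible. The entries of all the matrices $K_{\gamma,\phi}$ lie in a fixed interval $[1/C,C]$, so the eigenvalue equation bounds the ratios $u_\gamma(z)/u_\gamma(z')$ uniformly.

Let $\ell=\log u_{\gamma'}-\log u_\gamma$ and $\delta=\|\xi_{\gamma'}-\xi_\gamma\|$. Given $z$, let $s$ attain the minimum in (\ref{Eq:eig}) for $\gamma'$, and let $\nu_z$ be the probability vector proportional to $q_s(\cdot|z)e^{-\xi_\gamma(z,\cdot)}u_\gamma(\cdot)$. Its entries are bounded below by a uniform $\alpha>0$. Equation (\ref{Eq:eig}) for $\gamma'$ and then for $\gamma$ gives
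\[
e^{f(\gamma')}u_{\gamma'}(z)\geq e^{-\delta}e^{f(\gamma)}u_\gamma(z)\sum_x\nu_z(x)e^{\ell(x)} .
\]
Take $z$ to minimize $\ell$. By Jensen's inequality,
\[
f(\gamma')-f(\gamma)\geq-\delta+\sum_x\nu_z(x)\ell(x)-\min\ell\geq-\delta+\alpha(\max\ell-\min\ell).
\]
The same inequality holds with $\gamma$ and $\gamma'$ exchanged. Adding the two gives $\max\ell-\min\ell\leq\delta/\alpha$. Since $\ell(z^*)=0$, this bounds $\|\ell\|$.\hfill$\square$

\bigskip

Fix $\eta\in(0,1]$ and a switching rule. For $k\geq1$, define
\[
\Phi_k=\frac1\eta\log\sum_te^{\eta R_k(t)},\qquad
\gamma^k_t=e^{\eta(R_k(t)-\Phi_k)},\qquad
\Psi_k=e^{-\Phi_k}u_{\gamma^k}(x_k).
\]

\begin{claim}\label{Cl:sub}
There is a constant $C_0>0$, independent of $\eta$, $\sigma$ and $N$, such that
\[
\E^\sigma[\Psi_{k+1}\,|\,h^k]\geq\Psi_k\exp\big(f(\gamma^k)-C_0\,\eta D(\gamma^k)\big).
\]
\end{claim}

\emph{Proof of the Claim.} Write $\gamma=\gamma^k$, $z=x_k$, $x=x_{k+1}$, $s=\sigma_k$, and $a_t=\xi_t(z,x)$. We use the identity
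\[
\mathrm{Cov}_\gamma(a,b)=\tfrac12\sum_{t,t'}\gamma_t\gamma_{t'}(a_t-a_{t'})(b_t-b_{t'}).
\]
Only distorted pairs can have $a_t\neq a_{t'}$, so $\mathrm{Var}_\gamma(a)\leq CD(\gamma)$. By (\ref{Eq:incr}) and the bound $e^y\leq1+y+Cy^2$ on bounded intervals,
\begin{align*}
\Phi_{k+1}-\Phi_k&=\xi_\gamma(z,x)-a_s+\frac1\eta\log\sum_t\gamma_te^{\eta(a_t-\xi_\gamma(z,x))}\\
&\leq\xi_\gamma(z,x)-\xi_s(z,x)+C\eta D(\gamma).
\end{align*}
Next, $\gamma^{k+1}_t$ is proportional to $\gamma_te^{\eta a_t}$. Hence, at every $(z',x')$,
\[
(\xi_{\gamma^{k+1}}-\xi_\gamma)(z',x')=\frac{\mathrm{Cov}_\gamma\big((e^{\eta a_t})_t,(\xi_t(z',x'))_t\big)}{\sum_t\gamma_te^{\eta a_t}},
\]
and the same identity bounds this by $C\eta D(\gamma)$ in absolute value. By Claim \ref{Cl:eig}, $u_{\gamma^{k+1}}\geq e^{-C\eta D(\gamma)}u_\gamma$. Combining the two estimates,
\[
\Psi_{k+1}\geq e^{-\Phi_k}\,e^{\xi_s(z,x)-\xi_\gamma(z,x)}\,u_\gamma(x)\,e^{-C_0\eta D(\gamma)} .
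\]
Average over $x$ with weights $p_s(x|z)$, and use $p_se^{\xi_s}=q_s$ and (\ref{Eq:eig}).\hfill$\square$

\bigskip

We have $e^{-\max_tR_N(t)}\geq e^{-\Phi_N}\geq\Psi_N/C$ and $\Psi_1\geq n^{-1/\eta}/C$. Let $f^*=\min_\gamma f(\gamma)$. Since $D\leq1$, Lemma \ref{Lem:switch} and Claim \ref{Cl:sub} give
\[
V_N\geq C^{-1}n^{-1/\eta}\,e^{(N-1)(f^*-C_0\eta)} .
\]
Letting $N\to\infty$ and then $\eta\to0$ shows that $\liminf\frac1N\log V_N\geq f^*$.

\bigskip

$\mathbf{1\Rightarrow2)}$ Take $\eta=\min\{1,c/C_0\}$. By Claim \ref{Cl:sub}, $\Psi_k$ is a submartingale under every switching rule. Thus $V_N\geq C^{-1}n^{-1/\eta}$ for all $N$.

\subsection{Upper bounds}

Fix $\gamma$ and $\phi$, and let $u$ be a positive right eigenvector of $K_{\gamma,\phi}$. Then
\[
Q(z,x)=e^{-f_\phi(\gamma)}K_{\gamma,\phi}(z,x)\frac{u(x)}{u(z)}
\]
is a positive transition matrix. The function $f_\phi$ is smooth, and the first-order perturbation formula for a simple eigenvalue gives its derivative at $\gamma$ in the direction $e_t-\gamma$ as
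\begin{equation}
d_t=-\sum_{z,x}\pi(z)Q(z,x)(\xi_t-\xi_\gamma)(z,x), \label{Eq:deriv}
\end{equation}
where $\pi$ is the stationary distribution of $Q$.

Let $\tau$ be a stopping time with $1\leq\tau\leq N$. Consider the rule that holds a fixed state $s_0$ at the root, holds $\phi(x_k)$ for $1\leq k<\tau$, and holds a maximizer of $R_\tau$ from date $\tau$ on. By (\ref{Eq:identity}), $V_N\leq\E^\sigma[e^{-\max_tR_\tau(t)}]$. For every $t$,
\[
p_{\phi(z)}(x|z)\,e^{-(\xi_t-\xi_{\phi(z)})(z,x)}=Q(z,x)\,e^{f_\phi(\gamma)}\frac{u(z)}{u(x)}\,e^{-(\xi_t-\xi_\gamma)(z,x)} .
\]
Multiply this identity along the path up to $\tau$. The ratios of $u$ telescope, and we obtain
\begin{equation}
V_N\leq C\,\E^Q\exp\Big((\tau-1)f_\phi(\gamma)-\max_t\sum_{k=1}^{\tau-1}(\xi_t-\xi_\gamma)(x_k,x_{k+1})\Big). \label{Eq:tilt}
\end{equation}
Here $\E^Q$ refers to the chain with transition matrix $Q$ whose first signal is drawn as in state $s_0$.

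The maximum in (\ref{Eq:tilt}) is nonnegative, because the $\gamma$-average of the sums is zero. Taking $\tau=N$ and a minimizing pair $(\gamma,\phi)$ gives $V_N\leq Ce^{(N-1)f^*}$. This completes the proof of (\ref{Eq:rate}).

Call a function on $X\times X$ a \emph{coboundary} if it has the form $\psi(x)-\psi(z)$.

\begin{claim}\label{Cl:cob}
If $\xi_t-\xi_s$ is a nonzero coboundary, then $f(e_s)<0$.
\end{claim}

\emph{Proof of the Claim.} Write $(\xi_t-\xi_s)(z,x)=\psi(x)-\psi(z)$, and let $\bar z$ maximize the nonconstant function $\psi$. Let $\phi(\bar z)=t$, and let $\phi=s$ elsewhere. For $z\neq\bar z$, row $z$ of $K_{e_s,\phi}$ is $p_s(\cdot|z)$ and sums to $1$. Row $\bar z$ has entries $p_t(x|\bar z)e^{\psi(x)-\psi(\bar z)}$ and sums to less than $1$. So the spectral radius is less than $1$.\hfill$\square$

\bigskip

$\mathbf{2\Rightarrow1)}$ Suppose that the agent cannot be ruined. By (\ref{Eq:rate}), $f_\phi\geq0$ on $\Delta(\St)$ for every $\phi$. Fix $\phi$, and consider any $\gamma$ with $f_\phi(\gamma)=0$. Since $\gamma$ is a minimizer, $d_t\geq0$ for all $t$. Since $\sum_t\gamma_td_t=0$, we have $d_t=0$ on the support of $\gamma$.

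We first show that $d_t=0$ forces $F=\xi_t-\xi_\gamma$ to be a coboundary. Under $Q$, the sums of $F$ over successive excursions from $z^*$ are i.i.d.\ and integrable, and they have mean zero by (\ref{Eq:deriv}). Suppose that they are not almost surely zero. Then the partial sums of $F$ are almost surely unbounded above. Let $\tau$ be the first date at which the partial sum reaches $L$, or $N$ if that comes first. Inequality (\ref{Eq:tilt}) gives $\lim_NV_N\leq Ce^{-L}$ for every $L$, a contradiction. So the excursion sums vanish. As $Q$ is positive, $F$ sums to zero along every closed path through $z^*$. Comparing the paths $(z^*,z,x,z^*)$ and $(z^*,x,z^*)$ yields $F(z,x)=F(z^*,x)-F(z^*,z)$, as required.

Now fix $s$ in the support of $\gamma$. If $d_t=0$, then $\xi_t-\xi_s$ is a difference of two coboundaries, and Claim \ref{Cl:cob} together with $f\geq0$ gives $\xi_t=\xi_s$. Therefore all states in the support of $\gamma$ have the same function $\xi_s$, and $d_t>0$ whenever $(s,t)$ is distorted.

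Group the states into classes with equal $\xi$. Both $f_\phi$ and $D$ depend on $\gamma$ only through the masses of the classes, so regard them as functions on the simplex of class masses. We have shown that $f_\phi$ can vanish only at a vertex, and that at such a vertex its derivative along every edge is strictly positive. If $\varepsilon$ is the mass outside the class of that vertex, then $f_\phi\geq c'\varepsilon$ near the vertex for some $c'>0$, while $D\leq2\varepsilon$. Away from these vertices, $f_\phi$ is bounded away from zero by compactness, while $D\leq1$. Hence $f_\phi\geq c_\phi D$ for some $c_\phi>0$. Taking the smallest $c_\phi$ over the finitely many policies gives condition 1.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AH} Aumann, R. J., and S. Hart (1986): ``Bi-convexity and bi-martingales,'' \emph{Israel Journal of Mathematics}, 54, 159--180.

\bibitem{BE} Blume, L., and D. Easley (2006): ``If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets,'' \emph{Econometrica}, 74, 929--966.

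\bibitem{Bu} Burkholder, D. L. (1984): ``Boundary value problems and sharp inequalities for martingale transforms,'' \emph{Annals of Probability}, 12, 647--702.

\bibitem{CJ} Carr, P., and R. Jarrow (1990): ``The stop-loss start-gain paradox and option valuation,'' \emph{Review of Financial Studies}, 3, 469--492.

\bibitem{CL} Catonini, E., and G. Lanzani (2022): ``A Dutch-book trap for misspecification,'' arXiv preprint, first posted February 2022, revised version.

\bibitem{CBL} Cesa-Bianchi, N., and G. Lugosi (2006): \emph{Prediction, Learning, and Games}, Cambridge University Press.

\bibitem{Fe} Fernholz, E. R. (2002): \emph{Stochastic Portfolio Theory}, Springer.

\bibitem{FP} Freedman, D. A., and R. A. Purves (1969): ``Bayes' method for bookies,'' \emph{Annals of Mathematical Statistics}, 40, 1177--1186.

\bibitem{FII23} Frick, M., R. Iijima, and Y. Ishii (2023): ``Belief convergence under misspecified learning: A martingale approach,'' \emph{Review of Economic Studies}, 90, 781--814.

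\bibitem{FII24} Frick, M., R. Iijima, and Y. Ishii (2024): ``Welfare comparisons for biased learning,'' \emph{American Economic Review}, 114, 1612--1649.

\bibitem{Gr} Grether, D. M. (1980): ``Bayes rule as a descriptive model: The representativeness heuristic,'' \emph{Quarterly Journal of Economics}, 95, 537--557.

\bibitem{HM} Howard, R. A., and J. E. Matheson (1972): ``Risk-sensitive Markov decision processes,'' \emph{Management Science}, 18, 356--369.

\bibitem{Ki} Kingman, J. F. C. (1961): ``A convexity property of positive matrices,'' \emph{Quarterly Journal of Mathematics}, 12, 283--284.

\bibitem{Re} Reason, J., V. Shirvaikar, M. van der Wilk, and C. Holmes (2026): ``Measuring coherence in predictive models,'' arXiv:2611.20325.

\bibitem{Sa} Sandroni, A. (2000): ``Do markets favor agents able to make accurate predictions?'' \emph{Econometrica}, 68, 1303--1341.

\bibitem{SSK} Schervish, M. J., T. Seidenfeld, and J. B. Kadane (2002): ``Measuring incoherence,'' \emph{Sankhy\=a A}, 64, 561--587.

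\bibitem{BW} von Beringe, K., and M. Whitmeyer (2024): ``The perils of overreaction,'' arXiv:2405.08087.

\end{thebibliography}

\end{document}
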